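# Shape-independent convergence rates in scale-free aerial control of a ground formation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a formation controller in which several aerial cameras each fit a template, by a least-squares similarity, to a subset of $n$ ground robots. We ask which fixed assignments of robots to cameras have a convergence rate, defined as the spectral gap of the formation cost, that is bounded away from zero over all templates with distinct points. We show that this holds exactly when, for every division of the team into three nonempty groups, some camera controls a robot of each group. The worst-case rate is at most the least number of such cameras, and at least that number divided by a fixed polynomial in $n$. In particular, the multi-camera tree topologies originally proposed for this controller are arbitrarily slow on some templates. If each camera may control any $k\ge3$ robots, on the order of $n^2/k^2$ cameras are necessary and sufficient for a constant rate on all templates. If the template is known beforehand, a tree of cameras with at most seven robots each achieves rate $1/(24n)$. The rates carry over to unicycles whose turning gain is large enough.

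## I. Introduction

A team that must form a shape of unspecified position, orientation and size can be controlled from uncalibrated images. Aranda, Mezouar, López-Nicolás and Sagüés [1] proposed a hybrid architecture for this task. Several Unmanned Aerial Vehicles (UAVs) control overlapping subsets of the team, and each drives its robots toward the similar copy of the template that best fits their current positions. The conditions imposed on the overlaps do not mention the template, so one assignment of robots to UAVs can be reused whenever the desired shape changes. Here we ask whether the speed of convergence can be reused as well.

**Dependence of the rate on the shape:** Large overlaps are not enough. Divide the team into thirds, and let each of three UAVs control all but one third. Every two robots then have a common UAV. Yet if the template consists of three compact groups, one per third, each UAV sees essentially two points, and any two points fit a similarity. No UAV notices that the triangle formed by the groups is wrong. We show that this is the only obstruction, although a template may have clusters nested at many scales.

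**Related literature on rigidity and convergence rates:** Graph conditions for similarity-invariant formations with generic templates are given in [2]. The cost in [1] is a complex version of the alignment cost of manifold learning, whose spectrum has been studied for given point sets [3]. For affine formations, [4] optimizes the rate for a given configuration and bounds it for overlapping clusters. Rigidity expanders [5] concern the *best* configuration for a graph, and use clustered limit configurations as we do. To our knowledge, the *worst* configuration has not been characterized for overlapping similarity fits.

Our model is Fiedler's inequality [6], which places the algebraic connectivity of a noncomplete graph between $2(1-\cos(\pi/n))$ times its edge connectivity and the edge connectivity itself. The combinatorial condition we obtain is known for triple systems as *tightness* [7]. Its extremal size [8] and its complexity [9] are known. Three-colorings of a plane in which no line receives all colors are classical [10], and we need a quantitative version. Approximate collinearity is studied, for a different question, in [11], where the affine results depend on the ratio of the largest to the smallest distance. Our bound must avoid that dependence.

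**Statement of contributions:** For fixed topologies, we obtain the following.

- We prove a Fiedler-type inequality for the worst-case rate over all templates (Theorem 1). That rate is either zero or at least inverse polynomial in $n$. The main tool is a coloring lemma for arbitrary finite point sets.
- We determine, up to absolute constants, the best worst-case rate of $m$ UAVs that may each control any $k$ robots, once $m$ exceeds a constant times $n^2/k^2$. Below $n^2/k^2$ it is zero (Theorem 2).
- We show that the trees of [1] can reach a rate of order $1/n$ for every template, if the tree is chosen after the template (Proposition 2).

## II. System description and operating assumptions

**Task:** The robots $S=\{1,\dots,n\}$, $n\ge3$, have positions $x\in\mathbb C^n$. A *template* is a vector $c\in\mathbb C^n$ with distinct entries. Its *spread* is the ratio of its largest to its smallest pairwise distance. The shape error is
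$$E(x)=\min_{\alpha,\beta\in\mathbb C}\|x-\alpha c-\beta\mathbf 1\|.$$

**Architecture:** A *topology* is a list $\mathcal H=(S_1,\dots,S_m)$ of subsets of $S$, where UAV $j$ controls $S_j$. Repetitions are allowed. We assume $|S_j|\ge3$, since a UAV with two robots commands no motion. We write $d$ for the largest number of UAVs controlling one robot.

**Perception:** Each UAV observes all of its robots, without noise, up to an unknown similarity. We constrain the cardinality of $S_j$ and do not model camera footprints.

**Topology:** Join two UAVs if they share at least two robots. As in [1], $\mathcal Q$ is the class of topologies in which this graph is connected and every robot is controlled. The subclass $\mathcal P$ also requires that the graph is a tree, adjacent UAVs share exactly two robots, other pairs share none, and no robot has three UAVs.

A *three-way partition* divides $S$ into three nonempty classes. A UAV is *rainbow* for the partition if its set meets all three. The **three-way connectivity** $\eta(\mathcal H)$ is the minimum, over these partitions, of the number of rainbow UAVs.

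**Vehicle dynamics and control:** Let $g_i$ be the sum of the displacements requested from robot $i$ by its UAVs, in ground units. Let $\theta_i$ be its heading, and $\beta_i\in[-\pi/2,\pi/2]$ the angle from its unoriented heading axis to $g_i$. The unicycle law of [1] reads
$$\dot x_i=\kappa_i(t)\,|g_i|\,\operatorname{sign}\!\big(\operatorname{Re}(g_ie^{-\mathrm i\theta_i})\big)\,e^{\mathrm i\theta_i},\qquad \dot\theta_i=k_\omega\beta_i. \tag{1}$$
The gains $\kappa_i(t)\in[\underline\kappa,\overline\kappa]$, with $\underline\kappa>0$, include the unknown image scales. A *trajectory* is an absolutely continuous function satisfying (1) almost everywhere.

## III. Similarity-based cost and convergence rate

For $X\subseteq S$, let $Q_X$ be the orthogonal projection onto the vectors supported on $X$ with zero sum, and put $Q=Q_S$. Let $P_X$ project onto those of these vectors that are also orthogonal to $c$. Thus $P_Xx$ is the residual of the least-squares similarity on $X$, and $\|P_Xx\|\le E(x)$. The cost and commands of [1] are
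$$V=\tfrac12x^*Lx,\qquad g=-Lx,\qquad L=\sum_{j=1}^m P_{S_j},\qquad \|L\|\le d.$$
We define the *rate* and the *worst-case rate* by
$$\lambda(\mathcal H,c)=\min_{E(x)>0}\frac{x^*Lx}{E(x)^2},\qquad \lambda_*(\mathcal H)=\inf_c\lambda(\mathcal H,c).$$
A single UAV controlling the whole team has $\lambda_*=1$. For single integrators $\dot x=g$, $\lambda$ is the exact worst-case decay exponent of $E$. It also governs (1).

**Proposition 1.** Let $\lambda=\lambda(\mathcal H,c)>0$.

(a) If $k_\omega\ge2d\overline\kappa$, every trajectory satisfies
$$E(x(t))^2\le\frac{9d}{4\lambda}\,e^{-4\underline\kappa\lambda t/9}\,E(x(0))^2 .$$

(b) If $x(0)$ attains the minimum defining $\lambda$, halving $E$ takes time at least $1/(2\overline\kappa\sqrt{d\lambda})$. If also $k_\omega\ge2d\overline\kappa$, it takes at least $\underline\kappa/(9\overline\kappa^2\lambda)$.

*Proof:* We have $\|\dot x\|\le\overline\kappa\|g\|$, $\;2\lambda V\le\|g\|^2\le2dV$, and
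$$\dot V=-\sum_i\kappa_i|g_i|^2\cos\beta_i\le-\underline\kappa\sum_i|g_i|^2(1-\beta_i^2/2).$$
Let $\Phi_i=\frac12|g_i|^2\beta_i^2$. As a function of $g_i$, its local Lipschitz constant is at most $|g_i||\beta_i|\sqrt{1+\beta_i^2}\le2|g_i||\beta_i|$. Turning contributes the right derivative $-k_\omega|g_i|^2\beta_i^2$, also when $|\beta_i|=\pi/2$. Hence, almost everywhere,
$$\dot\Phi_i\le-k_\omega|g_i|^2\beta_i^2+2|g_i||\beta_i||\dot g_i|\le-\tfrac{k_\omega}2|g_i|^2\beta_i^2+\tfrac2{k_\omega}|\dot g_i|^2 .$$
Put $W=V+(\underline\kappa/k_\omega)\sum_i\Phi_i$ and suppose $k_\omega\ge2d\overline\kappa$. Since $\|\dot g\|\le d\overline\kappa\|g\|$, we obtain
$$\dot W\le-\tfrac12\underline\kappa\|g\|^2,\qquad V\le W\le(1+\pi^2/8)V\le\tfrac94V .$$
Thus $\dot W\le-\frac49\underline\kappa\lambda W$, and (a) follows from $\lambda E^2\le2V\le dE^2$.

In (b), $2V(0)=\lambda E_0^2$, where $E_0=E(x(0))$. For any gains $V$ is nonincreasing, so $\|\dot x\|\le\overline\kappa\sqrt{d\lambda}\,E_0$. Under the gain condition, $\int_0^\infty\|g\|^2\le2W(0)/\underline\kappa\le9\lambda E_0^2/(4\underline\kappa)$. Cauchy–Schwarz then gives $\|x(t)-x(0)\|^2\le9\overline\kappa^2\lambda tE_0^2/(4\underline\kappa)$. Both claims follow because $E$ is 1-Lipschitz. ∎

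## IV. Worst-case rate analysis

A residual is small when the points $(c_i,x_i)$, $i\in S_j$, lie near a complex line in $\mathbb C^2$. We therefore look for a partition such that no line passes near points of all three classes.

For exact collinearity, one can take a single point, the other points of a line through it, and the remainder. To make this robust, we replace the point by a ball and the line by a cone. The difficulty is to find a ball that is sufficiently isolated. We do so with an energy argument, inspired by the capacity and averaging methods of projection theory [12].

Let $\Pi=\{\xi\in\mathbb C^3:\xi_1+\xi_2+\xi_3=1\}$, with the Euclidean distance, and let $b_1,b_2,b_3$ be the standard basis vectors.

**Lemma 1.** Let $p_1,\dots,p_n$ be distinct points of $\Pi$ that include $b_1,b_2,b_3$ and whose coordinates all have modulus at most 1. There is a three-way partition such that no complex line of $\Pi$ passes within distance $n^{-60}/25$ of a point of each class.

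*Proof:* **Choice of a scale.** For $Y\subseteq S$ and $\tau>0$, define
$$I(Y)=\sum_{\{i,j\}\subseteq Y}|p_i-p_j|^{-1/2},\qquad F(\tau)=\max_{Y\subseteq S}\big(|Y|-\tau I(Y)\big).$$
The function $F$ is continuous and piecewise affine, with $1\le F\le n$. Away from its breakpoints, $F'=-I(Y)$ for a maximizer $Y$.

There are $\tau\in[n^{-30}/5,\,1/5]$ and a maximizer $Y$ with $\tau I(Y)\le F(\tau)/30$. Otherwise $-\tau F'/F>1/30$ almost everywhere on this interval, and $F$ would decrease across it by a factor greater than $n$. Fix such $\tau$ and $Y$.

**Choice of a ball.** Since $1\le F(\tau)\le|Y|$, averaging over $Y$ gives an index $a\in Y$ for which the potential
$$U(\xi)=\tau\sum_{y\in Y\setminus\{a\}}|\xi-p_y|^{-1/2}\in[0,\infty]$$
satisfies $U(p_a)\le1/15$. Set $A_1=\{i:|p_i-p_a|\le4\tau^2\}$. We claim that
$$U(p_i)>1/2\quad\text{for all } i\notin A_1. \tag{2}$$
If $i\in Y$, then $U(p_i)=\infty$. If $i\notin Y$, adding $i$ to $Y$ cannot increase the objective, so $U(p_i)+\tau|p_i-p_a|^{-1/2}\ge1$. The second term is less than $1/2$, which proves (2).

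**Directions from the center.** Permute the coordinates so that the third coordinate $z$ of $p_a$ has the largest modulus. Then $1/3\le|z|\le1$. Put $u=b_1-p_a$ and $v=b_2-p_a$. Both have norm at least $1/3>4\tau^2$, so neither $b_1$ nor $b_2$ is indexed by $A_1$. Direct computation gives
$$u\times v=z\,(1,1,1),\qquad |u|^2+|v|^2=2|p_a|^2+2\operatorname{Re}z\le8|z|.$$
Hence the sine of the angle between the complex lines $\mathbb Cu$ and $\mathbb Cv$, which is $|u\times v|/(|u||v|)$, is at least $\Theta=\sqrt3/4$.

For $\xi\in\Pi\setminus\{p_a\}$, let $\psi(\xi)$ be the sine of the angle between $\mathbb Cu$ and $\mathbb C(\xi-p_a)$. Thus $\psi(b_1)=0$ and $\psi(b_2)\ge\Theta$. The sine of the angle between two lines is a metric, as it equals the norm of the difference of their orthogonal projections. Consequently,
$$|\xi-\zeta|\ge|\zeta-p_a|\,|\psi(\xi)-\psi(\zeta)|. \tag{3}$$

**Choice of a cone.** For $t\in(0,\Theta)$, let
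$$\Sigma_t=\{p_a\}\cup\{\xi:\psi(\xi)=t\},\qquad D_y(t)=|p_y-p_a|\,|t-\psi(p_y)|.$$
By (3), $p_y$ is at distance at least $D_y(t)$ from $\Sigma_t$. For every real $s$, the mean of $|t-s|^{-1/2}$ over $(0,\Theta)$ is at most $\sqrt{8/\Theta}<4.5$. Since $U(p_a)\le1/15$, we can fix $t$ with
$$\tau\sum_{y\in Y\setminus\{a\}}D_y(t)^{-1/2}\le0.3 .$$
In particular, every $D_y(t)$ is at least $11\tau^2$. If $\xi$ is within $6\tau^2$ of $\Sigma_t$, then $|\xi-p_y|\ge\frac5{11}D_y(t)$, and so $U(\xi)\le0.3\sqrt{11/5}<1/2$. By (2), every $p_i$ with $i\notin A_1$ is at distance greater than $6\tau^2$ from $\Sigma_t$.

**The partition.** Let $A_2$ and $A_3$ consist of the indices outside $A_1$ with $\psi(p_i)<t$ and $\psi(p_i)>t$, respectively. They contain the indices of $b_1$ and $b_2$, so all three classes are nonempty.

Suppose a line passes within $\tau^2$ of a point of each class. It then passes within $5\tau^2$ of $p_a$. The parallel line $\ell$ through $p_a$ therefore meets the closed balls of radius $6\tau^2$ about a point of $A_2$ and about a point of $A_3$. These balls are connected and avoid $\Sigma_t$, so $\psi<t$ on the first and $\psi>t$ on the second. But $\psi$ is constant on $\ell\setminus\{p_a\}$, a contradiction. Finally, $\tau^2\ge n^{-60}/25$. ∎

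We can now state the main result.

**Theorem 1.** For every topology,
$$\frac{\eta(\mathcal H)}{3750\,n^{121}}\le\lambda_*(\mathcal H)\le\eta(\mathcal H).$$
In particular, $\lambda_*>0$ if and only if every three-way partition has a rainbow UAV.

*Proof:* **Lower bound.** Fix $c$ and $x$ with $E(x)>0$. The matrix with rows $(1,c_i,x_i)$ has rank three. Choose three rows whose determinant has maximum modulus, and let $p_i\in\Pi$ be the coefficient vector of row $i$ in this basis. By Cramer's rule, Lemma 1 applies to these points. Take the partition it provides.

Let UAV $j$ be rainbow, and let $(\alpha,\beta)$ be its least-squares fit. There is a nonconstant complex affine function $f$ on $\Pi$ with $f(p_i)=x_i-\alpha c_i-\beta$ for all $i\in S$. Let $\gamma$ be the norm of its linear part and $\ell$ its zero line, so that $|f(\xi)|=\gamma\operatorname{dist}(\xi,\ell)$. Lemma 1 gives
$$\|P_{S_j}x\|\ge\gamma\, n^{-60}/25 .$$
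On the other hand, $|p_i-b_1|^2\le6$, and hence
$$E(x)^2\le\sum_i|f(p_i)-f(b_1)|^2\le6n\gamma^2 .$$
Thus $\|P_{S_j}x\|^2\ge E(x)^2/(3750\,n^{121})$. At least $\eta$ UAVs are rainbow, and we sum over them.

**Upper bound.** Take a partition with exactly $\eta$ rainbow UAVs. Let $c^0$ take the values $-1,0,1$ on its classes, and put $c_i=c_i^0+\epsilon i/n$ with $0<\epsilon\le1/2$. Let $x$ be the indicator vector of the middle class.

Choose one robot from each class. The middle template point is a convex combination of the other two, with some weights $\sigma$ and $1-\sigma$. The residuals of any fit therefore satisfy $r_0-\sigma r_{-}-(1-\sigma)r_{+}=1$ on these robots. By Cauchy–Schwarz, $E(x)^2\ge1/2$.

A rainbow UAV contributes at most $E(x)^2$ to $x^*Lx$. On the set of any other UAV, $x=\alpha c^0+\beta\mathbf 1$ with $|\alpha|\le1$, so its contribution is at most $|S_j|\epsilon^2$. Therefore
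$$\lambda(\mathcal H,c)\le\eta+2\epsilon^2\sum_j|S_j|. \tag{4}$$
Let $\epsilon\to0$. ∎

We will use the following consequence of Lagrange interpolation. For a complex affine function $f$ of one variable,
$$|f(w)|\le\frac{|f(c_u)|\,|w-c_v|+|f(c_v)|\,|w-c_u|}{|c_u-c_v|}. \tag{5}$$

**Corollary 1.** Every topology in $\mathcal P$ with $m\ge2$ has $\eta=0$. For every topology in $\mathcal Q$ with $\eta=0$, and every $R\ge6n$,
$$\frac1{25nmR^2}\le\inf_{\operatorname{spread}(c)\le R}\lambda(\mathcal H,c)\le\frac{18n^2\sum_j|S_j|}{R^2}.$$

*Proof:* A leaf of the tree has a robot $u$ that no other UAV controls, and it misses some robot $v$. The partition into $\{u\}$, $\{v\}$ and the rest has no rainbow UAV.

The upper bound is (4) with $\epsilon=3n/R$, since that template has spread at most $3n/\epsilon$.

For the lower bound, let $f_j$ be the fit of UAV $j$ and $\rho_j=\|P_{S_j}x\|$. The fits of adjacent UAVs differ by at most $\rho_j+\rho_{j'}$ at two template points. By (5), they differ by at most $2R(\rho_j+\rho_{j'})$ at all of them. Following a simple path from UAV 1 gives $|x_i-f_1(c_i)|\le5R\sum_j\rho_j$ for each $i$. Hence $E^2\le25nmR^2\sum_j\rho_j^2$. ∎

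**Corollary 2.** Deciding whether $\lambda_*(\mathcal H)=0$ is NP-complete, even if every UAV controls three robots. With three robots per UAV, the least number of UAVs giving $\lambda_*>0$ is $\lceil n(n-2)/3\rceil$.

*Proof:* Deciding whether a triple system has a three-way partition with no rainbow triple is NP-complete [9, Theorem 3]. The least number of triples in a system with no such partition is $\lceil n(n-2)/3\rceil$ [8]. Apply Theorem 1. ∎

## V. Number and assignment of the aerial units

The constant in Theorem 1 covers every topology. Well-chosen topologies have no polynomial loss. To construct them we eliminate the template by passing to skew-symmetric matrices. For triples, the resulting condition is the usual spectral gap of a two-dimensional complex, as studied for high-dimensional expanders [13].

**Lemma 2.** Suppose that $\sum_j\|Q_{S_j}\Omega Q_{S_j}\|_F^2\ge\gamma\|\Omega\|_F^2$ for all complex matrices with $\Omega^T=-\Omega$ and $\Omega\mathbf 1=0$. Then $\lambda_*\ge\gamma$.

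*Proof:* Take $\Omega=Q(cx^T-xc^T)Q$. By Lagrange's identity,
$$\|Q_X\Omega Q_X\|_F^2=2\|Q_Xc\|^2\|P_Xx\|^2 .$$
For $X=S$ this equals $2\|Qc\|^2E(x)^2$. The claim follows from $\|Q_Xc\|\le\|Qc\|$. ∎

Define the *budget* of a topology as
$$B=\frac{\sum_j|S_j|(|S_j|-2)}{n(n-2)}.$$
If all sets have at most $k\le n$ robots, then $B\le mk^2/n^2$.

**Theorem 2.** There are absolute constants $C_0,c_0>0$ such that the following hold for $3\le k\le n$.

(a) Every topology has $\lambda_*\le B$. If $B<1$, then $\lambda_*=0$.

(b) If $m\ge C_0n^2/k^2$, some topology with at most $m$ UAVs, each controlling at most $k$ robots, has $\lambda_*\ge c_0\,mk^2/n^2$.

(c) Let the $S_j$ be independent uniform $k$-subsets, with $B\ge9\delta^{-2}\ln n$ and $0<\delta<1$. With probability at least $1-1/n$, we have $\lambda_*\ge(1-\delta)(1-1/k)B$.

*Proof:* (a) Fix a robot $v$ and a vector $x$ with distinct entries. For small $\epsilon>0$, consider the template $c=\mathbf 1_{\{v\}}+\epsilon x$. If $v\notin S_j$, then $P_{S_j}x=0$. If $v\in X$ and $|X|\ge3$, the span of $\mathbf 1$ and $c$ on $X$ converges to that of $\mathbf 1$ and $\mathbf 1_{\{v\}}$, so $P_X\to Q_{X\setminus\{v\}}$. Since such vectors $x$ are dense,
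$$\sum_{j:\,v\in S_j}Q_{S_j\setminus\{v\}}\succeq\lambda_*\,Q_{S\setminus\{v\}}. \tag{6}$$
Taking traces gives $\sum_{j:v\in S_j}(|S_j|-2)\ge\lambda_*(n-2)$. If $\lambda_*>0$, comparing ranks shows that the same sum is at least $n-2$. Summing over $v$ proves both claims.

(b) First let $k\ge4$, and put $N=\lceil n/\lfloor k/4\rfloor\rceil\le8n/k$. Divide the robots into $N$ nonempty groups $G_u$, whose sizes $n_u\le k/4$ differ by at most one. Take a graph on these groups with degrees at most $\Delta$ and algebraic connectivity at least $\mu$. Such graphs exist for every $N\ge2$, with absolute constants $\Delta$ and $0<\mu\le4$ [14].

For an edge $f=uv$, put $X_f=G_u\cup G_v$. If $\bar y_u$ is the mean of $y$ on $G_u$, then
$$\|Q_{X_f}y\|^2=\|Q_{G_u}y\|^2+\|Q_{G_v}y\|^2+\frac{n_un_v}{n_u+n_v}|\bar y_u-\bar y_v|^2 .$$
The last coefficient is at least $\frac14\max_wn_w$. Moreover,
$$\|Qy\|^2=\sum_u\|Q_{G_u}y\|^2+\min_{s\in\mathbb C}\sum_un_u|\bar y_u-s|^2 .$$
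Summing over the edges therefore gives $M:=\sum_fQ_{X_f}\succeq(\mu/4)Q$.

For each ordered pair of edges $(f,f')$, assign one UAV to $X=X_f\cup X_{f'}$. This uses at most $16\Delta^2n^2/k^2$ UAVs. Since $Q_{X_f}Q_X=Q_{X_f}$, and likewise for $f'$, the sum in Lemma 2 is at least
$$\sum_{f,f'}\|Q_{X_f}\Omega Q_{X_{f'}}\|_F^2=\operatorname{tr}(M\Omega M\Omega^*)\ge(\mu/4)^2\|\Omega\|_F^2 .$$
Sets of two robots contribute zero and are discarded. Thus $\lambda_*\ge\mu^2/16$.

For $k=3$ and $n\ge4$, use the construction for $k=4$ and replace each four-element set $X$ by its four triples $T$. Let $\Gamma_X=\sum_{\{i,j\}\subseteq X}|c_i-c_j|^2$. The Gram determinant of $(\mathbf 1,c,x)$ on $X$ is $\Gamma_X\|P_Xx\|^2$, so the Cauchy–Binet formula gives
$$\Gamma_X\|P_Xx\|^2=\sum_{T\subset X}\Gamma_T\|P_Tx\|^2 .$$
As $\Gamma_T\le\Gamma_X$, the replacement does not decrease the cost. For $n=3$, use one UAV.

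In all cases we have a constant rate with at most $C_0n^2/k^2$ UAVs. Repeating this topology $\lfloor mk^2/(C_0n^2)\rfloor$ times proves (b).

(c) The matrices in Lemma 2 form a space of dimension $\binom{n-1}2$. It is an irreducible representation of the symmetric group, namely the exterior square of the standard one. On this space, $\Omega\mapsto Q_{S_j}\Omega Q_{S_j}$ is an orthogonal projection of rank $\binom{k-1}2$. By Schur's lemma, the expected sum of the $m$ projections is $\nu$ times the identity, where
$$\nu=m\binom{k-1}2\Big/\binom{n-1}2\ge(1-1/k)B\ge\tfrac23B .$$
We apply the matrix Chernoff bound [15]. For independent positive semidefinite $q\times q$ matrices of norm at most one, whose sum has mean $\nu I$, it states that the least eigenvalue of the sum is at most $(1-\delta)\nu$ with probability at most $qe^{-\delta^2\nu/2}$. Here this probability is at most $n^2n^{-3}$. Lemma 2 concludes the proof. ∎

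**Remark 1.** A polynomial loss in Theorem 1 is unavoidable. Take all triples of $\{1,\dots,n-1\}$, together with the triples $\{i,i+1,n\}$ for $1\le i\le n-2$. If the first $n-1$ robots meet only two classes of a partition, two consecutive ones lie in different classes and robot $n$ lies in the third. Hence $\eta\ge1$. For $v=n$, the left side of (6) is half the Laplacian of a path, so $\lambda_*\le1-\cos(\pi/(n-1))=O(n^{-2})$.

### A. Assignment for a known template

Corollary 1 shows that every multi-UAV tree is slow for some templates. Conversely, every template has a fast tree.

**Proposition 2.** For every template $c$, there is a topology in $\mathcal P$ with at most seven robots per UAV and $\lambda(\mathcal H,c)\ge1/(24n)$.

*Proof:* For a set $X$, let $h(X)$ be a pair of its robots at maximum template distance. Starting from $X=S$, assign a UAV with set $S_X$ as follows.

- If $|X|\le7$, put $S_X=X$ and stop.
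- Otherwise, split $X\setminus h(X)$ into sets $X_1,X_2$ whose sizes differ by at most one. Put $S_X=h(X)\cup h(X_1)\cup h(X_2)$, and continue with $X_1$ and $X_2$.

Every set has at least three robots. A UAV shares exactly $h(X_i)$ with its child $X_i$, and there are no other overlaps. Hence the topology is in $\mathcal P$.

Given $x$, put $\rho_X=\|P_{S_X}x\|$, and let $f_X$ be the affine function with $f_X(c_i)=x_i$ on $h(X)=\{u,v\}$. Let $r$ be the least-squares residual on $S_X$. Since $h(X)$ is a diameter, (5) gives
$$|x_i-f_X(c_i)|\le|r_i|+|r_u|+|r_v|\le\sqrt3\rho_X\qquad(i\in S_X\setminus h(X)).$$
For a child $X'$, the difference $f_{X'}-f_X$ is thus at most $\sqrt3\rho_X$ in modulus on $h(X')$. By (5) again, it is at most $2\sqrt3\rho_X$ on all of $X'$. Telescoping from the root,
$$|x_i-f_S(c_i)|\le2\sqrt3\sum_{X\ni i}\rho_X .$$
The sets at depth $t$ are disjoint and have size at most $n2^{-t}$. The triangle and Cauchy–Schwarz inequalities give
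$$E(x)\le2\sqrt3\sum_{t\ge0}\Big(n2^{-t}\sum_{\operatorname{depth}X=t}\rho_X^2\Big)^{1/2}\le\big(24n\,x^*Lx\big)^{1/2}. \qquad ∎$$

**Remark 2.** The order $1/n$ is optimal in $\mathcal P$ when the sets have size at most a fixed $k$. The tree then has bounded degree and at least $n/k$ nodes. For large $n$, deleting two suitable edges leaves three subtrees, which divide the robots into three classes of size $\Omega_k(n)$. Some $x$ that is constant on each class, with $\max_i|x_i|=1$, is orthogonal to $\mathbf 1$ and $c$. It has $E(x)^2=\Omega_k(n)$. At most four UAVs see a nonconstant vector, so $x^*Lx\le4k$.

## VI. Practical discussion and conclusion

The results have several consequences for the design of the aerial layer.

- A tree assignment should be recomputed when the template changes. If it is kept, its worst-case rate decays as the inverse square of the permitted spread. If it is recomputed, order $1/n$ is available at any spread.
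- An assignment meant to serve all shapes must give every pair of robots a common UAV, and this alone is not sufficient. In the example of Section I, four UAVs that each omit a different quarter of the team do suffice, because every triple then has a common UAV.
- The number $\eta$ measures fault tolerance exactly. The worst-case rate stays positive after every failure of $f$ UAVs if and only if $\eta>f$.
- Testing an arbitrary assignment is hard, but Lemma 2 gives a sufficient test that is a single eigenvalue computation.
- When $\eta\ge1$, the UAVs of a robot $i$ are connected under the relation of sharing a second robot. Otherwise $\{i\}$, the other robots of one component, and the remaining robots would form a partition with no rainbow UAV. The image scales can therefore be reconciled by chaining the distance ratios used in [1], provided these distances are nonzero.

*Limitations and possible improvements:* The exponent 121 is far from optimized, and we know only that the best exponent lies between 2 and 121. The constructions assume that a UAV can observe any assigned set, so they apply when tracking or communication capacity, and not the field of view, is the limiting resource. Proposition 1 concerns trajectories in the sense of Section II, and we do not study their existence for the discontinuous law (1). The error $E$ also vanishes on collapsed configurations, and we do not bound the final size from below. Switching topologies, noise and collision avoidance are left open.
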